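# The Price of Sparsity in Differentiable Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) layer that routes $m=rn$ tokens to $n$ experts should load the experts equally, send at most $k$ tokens to each, and allow backpropagation. We determine how large gradients must be if all three requirements are met. We take uniform marginals and costs in $[0,1]$, and consider randomized layers whose output always has exact marginals and at most $k=r+s$ nonzeros per column. For each cost matrix, the expected transport cost must be within $\varepsilon$ per token of the optimum. We prove that the least achievable mean squared Jacobian per token, in the worst case over costs, is

$$\Theta\Big(\frac1{\varepsilon^2}\Big(1+\frac rs\log^2 n\Big)\Big),$$

provided that $s\ge8$, $\varepsilon\le1/288$ and $k\ge K(\log m/\varepsilon)^2$. All constants, including $K$, are absolute. The layer attaining this rate is Lipschitz for each value of its random seed. The seed cannot be removed: every continuous deterministic layer has error at least $1/2-k/m-1/n$ on some input. A second layer needs only $s\ge2$ and no lower bound on $k$. It attains the same rate when the number of experts is fixed.

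## 1 Introduction

Sparse mixtures of experts (MoEs) process each token with a few subnetworks, called experts, chosen by a router. Each expert has a buffer of fixed size, and unused buffers waste computation. Routing is therefore naturally posed as an OT problem between tokens and experts (Lewis et al., 2021; Kool et al., 2021). The unregularized solution fits the buffers, but it is piecewise constant in the costs, so its derivative carries no information. Entropic and quadratic regularization (Cuturi, 2013; Blondel et al., 2018) give useful derivatives, but their plans can overflow the buffers.

Liu, Puigcerver and Blondel (2023) proposed to constrain each column of a quadratically regularized plan to have at most $k$ nonzeros. They observed that their dual objectives become smoother as $k$ grows, and described a trade-off with sparsity. Two difficulties remain. In the presence of ties, their plan may violate the cardinality constraint once the marginals are enforced. Their MoE experiments also do not differentiate through the plan. This raises the question of whether an exactly balanced, exactly sparse plan can depend smoothly on the costs, and of how its smoothness is limited by $k$.

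In this paper, we answer this question in a minimax sense, over all layers. The controlling quantity is the **slack** $s=k-m/n$, the number of spare slots per expert. A token moving continuously between two experts occupies a slot in both. With little slack, few tokens can be in transit at once, so each must move quickly. Our results are for uniform marginals and costs in $[0,1]$, and are organized as follows.

- We discuss earlier work in §2. In §3 we define the problem and state the optimal trade-off, valid for slack at least $8$, small error $\varepsilon$ and capacity $k\ge K(\log m/\varepsilon)^2$.
- In §4 we give the lower bound, which needs no assumption on the capacity. We also show that an accurate, sparse, continuous router must be randomized.
- In §5 we construct a Lipschitz router that matches the lower bound in the above range.
- In §6 we treat small capacities, at the price of a factor polynomial in $n$. We also show that, for small worst-case error, the Jacobian can be $p$-integrable exactly when $p<s+1$.

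| Layer | Exact marginals and at most $k$ nonzeros per column | Dependence on the costs |
|---|---|---|
| Unregularized OT | Both | Piecewise constant, with jumps |
| Entropic OT | Marginals only | Smooth |
| Quadratic OT | Marginals only | Lipschitz |
| Liu et al. (2023) | Both, if there are no ties | No continuity guarantee |
| Router of §5 | Both | Lipschitz for each seed |

*Table 1: Guarantees of OT layers.*

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map. Logarithms are natural. The relation $x\lesssim y$ means that $x\le cy$ for an absolute constant $c$, and $x\asymp y$ means $x\lesssim y\lesssim x$. We set $\operatorname{clip}(x)=\min(1,\max(0,x))$. A number is *fractional* if it lies in $(0,1)$. The space $W^{1,p}$ consists of the maps that lie in $L^p$ together with their weak first derivatives. It contains the Lipschitz maps and excludes maps that jump across a hypersurface.

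## 2 Related work

**Sparse optimal transport.** Quadratic regularization produces sparse plans without a prescribed cardinality (Blondel et al., 2018). Liu et al. (2023) introduced the column constraints studied here and identified their dual with a $k$-support norm relaxation. Manupriya et al. (2024) gave greedy algorithms for such constraints in unbalanced OT. These two works optimize a plan for a given cost matrix. We study the regularity of the map from costs to plans.

**Differentiable routing.** Sander et al. (2023) and Vivier-Ardisson et al. (2026) construct differentiable top-$k$ operators that can be sparse, with a support size that depends on the input. Tran Huu et al. (2026) analyze the discontinuities of top-$k$ routing and smooth the router near them. Other approaches mix tokens (Puigcerver et al., 2024) or use straight-through gradients (Bamba et al., 2026).

The closest work in purpose is that of Kool et al. (2021). They obtain unbiased score-function gradients under capacity constraints, using Sinkhorn balancing and Gumbel matching (Mena et al., 2018). Differentiating perturbed optimizers is also well established (Berthet et al., 2020; Paulus et al., 2020). We ask that each sampled plan be feasible and that its own derivative give an unbiased gradient. Our lower bound concerns these pathwise gradients only.

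**Accuracy versus smoothness.** The closest results in form are those of Epasto et al. (2020), who found optimal trade-offs for soft-max functions on one simplex, without a cardinality constraint. Kumabe and Yoshida (2023) study randomized matching algorithms whose discrete outputs are stable in expectation. To our knowledge, the optimal dependence of smoothness on a hard capacity was not previously known.

**Tools.** Our constructions use sparsemax (Martins and Astudillo, 2016), the $3/2$-power regularizer of entmax (Peters et al., 2019), the Poisson form of the Gumbel trick (Maddison et al., 2014), and electrical routing on expanders (Kelner and Maymounkov, 2011). The integrability threshold in §6 is an instance of a familiar phenomenon for Sobolev maps into nonconvex sets (Schoen and Uhlenbeck, 1983; Hardt and Lin, 1987).

## 3 Optimal transport layers with bounded capacity

In this section, we define the class of routers and state the main result.

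**Formulation.** Fix integers $n\ge2$ and $r\ge1$, and let $m=rn$. We normalize each token to have mass one, so the transportation polytope is

$$\mathcal U=\{T\in\mathbb R_+^{m\times n}:\ T\mathbf 1=\mathbf 1,\ T^\top\mathbf 1=r\mathbf 1\}.$$

Its vertices are the $0/1$ matrices in $\mathcal U$, which we call *assignments*. For $k=r+s\le m$, let $\mathcal U_k\subseteq\mathcal U$ be the set of plans with at most $k$ nonzeros per column. Costs belong to $\mathcal C=[0,1]^{m\times n}$. The error of a plan is

$$\operatorname{Err}(C,T)=\frac{\langle C,T\rangle-\operatorname{OPT}(C)}m,\qquad \operatorname{OPT}(C)=\min_{T'\in\mathcal U}\langle C,T'\rangle .$$

A **router of capacity $k$** is a jointly measurable family of maps $T_\omega:\mathcal C\to\mathcal U_k$, indexed by a random seed $\omega$, such that $T_\omega\in W^{1,1}$ almost surely. The law of the seed does not depend on $C$. The router is **$\varepsilon$-accurate** if

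$$\mathbb E\operatorname{Err}(C,T_\omega(C))\le\varepsilon\qquad\text{for every }C\in\mathcal C .$$

Only the cost is averaged. The marginals and the capacity are respected for every seed and every input.

**Smoothness.** Let $DT_\omega(C)$ denote the Jacobian. We define the **energy** of a router by

$$\mathcal E(T)=\operatorname*{ess\,sup}_{C\in\mathcal C}\ \frac1m\,\mathbb E\|DT_\omega(C)\|^2 .$$

This is the mean squared backpropagated gradient per token when the upstream gradient consists of independent random signs. If the energy is finite, the chain rule and Fubini's theorem give

$$\nabla_C\,\mathbb E\,\ell(T_\omega(C))=\mathbb E\big[DT_\omega(C)^\top\nabla\ell(T_\omega(C))\big]$$

in the weak sense, for every continuously differentiable loss $\ell$. Backpropagation is then unbiased and has finite variance. We write $\mathcal E^\star(k,\varepsilon)$ for the infimum of the energy over all $\varepsilon$-accurate routers of capacity $k$.

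> **Theorem 1 (Sparsity–smoothness trade-off).** There is an absolute constant $K$ with the following property. If $s\ge8$, $0<\varepsilon\le1/288$ and $K(\log m/\varepsilon)^2\le k=r+s\le m$, then
> $$\mathcal E^\star(k,\varepsilon)\asymp\frac1{\varepsilon^2}\Big(1+\frac rs\log^2n\Big).$$
> The upper bound is attained by a router that is Lipschitz for every seed.

The theorem follows from Propositions 1 and 3 below.

**Limit cases.** Within the range of the theorem, there are three notable cases.

- Without a sparsity constraint ($k=m$), the optimal energy is of order $\varepsilon^{-2}$.
- Sparsity costs only a constant factor exactly when $s\gtrsim r\log^2n$. A budget of order $\log^2n$ experts per token is thus as good as a dense plan.
- For a capacity factor $k/r=1+\delta$ with $\delta\le1$, sparsity multiplies the optimal energy by $\Theta(\delta^{-1}\log^2n)$.

## 4 Limits of sparse routing

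In this section, we give two obstructions that apply whatever the algorithm or regularizer.

**Rank and trace.** A plan in $\mathcal U_k$ has at most $m+ns$ nonzeros and satisfies $m$ row constraints. The Jacobian of a router therefore has rank at most $ns$. On the other hand, integration by parts shows that an accurate router has diagonal derivatives of total size $\gtrsim m\log n/\varepsilon$ on suitable random costs. A matrix of low rank with a large diagonal has a large Frobenius norm. This leads to the next proposition, proved in Appendix A.1.

> **Proposition 1 (Lower bound).** Let $0<\varepsilon\le1/288$. If $s=0$, no $\varepsilon$-accurate router exists. If $s\ge1$, then
> $$\mathcal E^\star(k,\varepsilon)\gtrsim\frac1{\varepsilon^2}\Big(1+\frac rs\log^2n\Big).$$

**The role of the seed.** Without randomness, continuity and sparsity are incompatible with even coarse accuracy (Appendix A.2).

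> **Proposition 2 (Deterministic routers).** For every continuous map $T:\mathcal C\to\mathcal U_k$, there is a cost matrix $C$ with
> $$\operatorname{Err}(C,T(C))\ge\frac12-\frac km-\frac1n .$$

When $k\ll m$, each seed of a Lipschitz router must therefore fail on some inputs. The next construction ensures that each fixed input is handled well on average over seeds.

## 5 An optimal Lipschitz router

In this section, we work under the assumptions of Theorem 1. We compute a smooth dense plan, sparsify its rows, and restore the column sums using a small reserve of token mass.

**Splitting tokens.** Set

$$a=\max\Big(1,\Big\lfloor\frac k{2r}\Big\rfloor\Big),\qquad \bar r=ar,\qquad\bar m=am,\qquad q=k-\bar r-5 .$$

Considering $k<4r$ and $k\ge4r$ separately gives

$$k/4<\bar r\le k,\qquad 3\le 3s/8\le q\le3\bar r,\qquad \bar m\le m^2. \tag{1}$$

We replace each token by $a$ *pieces*, each with the token's cost row and with unit mass. We will build an $\bar m\times n$ plan with row sums $1$, column sums $\bar r$ and at most $k$ nonzeros per column. Averaging the rows of each token's pieces then gives a plan in $\mathcal U_k$. For $k<4r$, no splitting takes place.

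**The reserve.** Fix a graph on the $n$ experts with maximum degree at most $3$ and Laplacian spectral gap at least an absolute constant $c_0>0$. Cubic expanders provide such graphs for all large even $n$ (Bollobás, 1988). For large odd $n$ we subdivide one edge, and for bounded $n$ we use a path. Let $B$ be the signed edge–vertex incidence matrix and $L=B^\top B$.

Put $g=\lfloor\varepsilon\bar r/12\rfloor$, and reserve a fixed set of $2g$ pieces for each edge. At most $\varepsilon\bar m/4$ pieces are reserved. The others are called *ordinary*, and their target loads are $b_j=\bar r-g\deg(j)>0$.

**The dense plan.** Let $P=P(C)$ minimize

$$\langle C,P\rangle+\sum_{u,j}\Big(\sigma P_{uj}\log P_{uj}+\tfrac43\gamma P_{uj}^{3/2}\Big),\qquad\sigma=\frac{\varepsilon}{8\log n},\quad\gamma=\frac\varepsilon{12}, \tag{2}$$

over nonnegative matrices indexed by ordinary pieces $u$ and experts $j$, with row sums $1$ and column sums $b_j$. The entries of $P$ are positive and smooth in $C$. We set $y_{uj}=\log P_{uj}$. The entropy controls the derivative of $y$, and the $3/2$-power controls the derivative of $P$.

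**Sparsifying the rows.** The seed consists of independent unit-rate Poisson processes $\Gamma_{uj1}<\Gamma_{uj2}<\cdots$, one for each pair $(u,j)$. Each point gives piece $u$ a *ticket* with label $j$ and score $y_{uj}-\log\Gamma_{uj\ell}$. The *gap* of a ticket is the best score of its piece minus its own score.

Given a window $W>0$, we divide the scores of $u$ by $W$, project them onto the probability simplex, and add up the weights with the same label. This gives a probability vector $S_u(W)$ on the experts. Only tickets with gap less than $W$ receive weight, so the computation is finite.

The windows must shrink when too many pieces compete for one expert. Let $\mu_{uj}$ be the least $x$ such that at least two tickets of $u$ have gap at most $x$, and at least one of these has label $j$. Set

$$w=\frac q{100\,\bar r}\le0.03 .$$

We say that $u$ is *near* $j$, written $u\sim j$, if $\mu_{uj}<w$. Let $N_j$ be the number of pieces near $j$, and call $j$ *crowded* if $N_j>q$. For a crowded expert, let $w_j$ be the $(q+1)$-th smallest of the numbers $\mu_{uj}$. For the other experts, let $w_j=w$. We define

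$$W_u=\min\Big(w,\ \min_j\max(w_j,\mu_{uj})\Big),\qquad S_u=S_u(W_u). \tag{3}$$

These rows are continuous in $C$ wherever $w_{\min}=\min_jw_j$ is positive. If $S_{uj}$ is fractional, then $\mu_{uj}<W_u\le\max(w_j,\mu_{uj})$, so $\mu_{uj}<w_j$. Hence each column of $S$ has at most $q$ fractional entries.

**Restoring the marginals.** The imbalances $\xi_j=\sum_uS_{uj}-b_j$ sum to zero. Let $f=BL^+\xi$ be the corresponding electrical flow, so that $B^\top f=\xi$.

Suppose that $\|f\|_\infty\le g$. For an edge $e$ with $B_{ej}=1$ and $B_{ej'}=-1$, we send mass $g-f_e$ from its reserve to $j$, and mass $g+f_e$ to $j'$. We use the reserved pieces in a fixed order, so at most one is split. The resulting $\bar m\times n$ matrix $\widetilde S$ has column sums exactly $\bar r$, and at most $q+3$ fractional entries per column.

**A continuous fallback.** When the reserve runs low or a window becomes very small, we deform the plan to a fixed assignment. Number all pieces from $1$ to $\bar m$. For $\lambda\in[0,1]$, put

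$$z_u=\operatorname{clip}(\lambda\bar m-u+1),\qquad V_j=\sum_{l\le j}\sum_uz_u\widetilde S_{ul},$$

$$\Phi_\lambda(\widetilde S)_{uj}=(1-z_u)\widetilde S_{uj}+\operatorname{length}\big([u-1,u]\cap[V_{j-1},V_j]\big). \tag{4}$$

This reassigns the first $\lambda\bar m$ units of mass by the northwest corner rule. The map $\Phi_0$ is the identity, and $\Phi_1$ is a constant assignment $M_0$. We use

$$\lambda=\operatorname{clip}\Big(\max\Big(\frac{2\|f\|_\infty}g-1,\ 2-\frac{w_{\min}}\eta\Big)\Big),$$

with $\lambda=1$ whenever $w_{\min}\le\eta$. Here $\eta$ is a fixed negative power of $m$, chosen in Appendix A.4. The plan on pieces is $\Phi_\lambda(\widetilde S)$ if $\lambda<1$, and $M_0$ otherwise.

Finally, we call a seed *irregular* if $\Gamma_{uj,m+1}\le e^w\Gamma_{uj1}$ for some $(u,j)$. For such seeds, we use $M_0$ on every input.

> **Proposition 3 (Upper bound).** Under the assumptions of Theorem 1, this construction is an $\varepsilon$-accurate router of capacity $k$. It is $m^{O(1)}$-Lipschitz for every seed, and
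> $$\mathcal E(T)\lesssim\frac1{\varepsilon^2}\Big(1+\frac rs\log^2n\Big).$$

The proof is given in Appendices A.3 and A.4.

**Computation.** Only the first $m+1$ points of each Poisson process are used. After the strictly convex problem (2), the router needs sorting, simplex projections and one Laplacian solve. These take polynomially many real-arithmetic operations. The output belongs to $\mathcal U_k$ for any scores $y$, so feasibility does not depend on solving (2) exactly.

## 6 Quadratic regularization with an adaptive strength

In this section, we drop the lower bound on $k$. We also ask for accuracy on all inputs simultaneously. In view of Proposition 2, we allow the router to be discontinuous on a small set.

**Formulation.** Assume $s\ge1$ and $k<m$. Let $E_{ij}$ be independent unit exponential variables, and set

$$X_{ij}=C_{ij}+\sigma_0\log E_{ij},\qquad\sigma_0=\frac{\varepsilon}{4\log n}.$$

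Let $\Delta_{ij}$ be the increase in the optimal assignment cost for $X$ when token $i$ is forced onto expert $j$. These quantities also appear in Kool et al. (2021). Let $\delta_j$ be the $(k+1)$-th smallest entry in column $j$ of $\Delta$. We define

$$\zeta=\frac{\min(\sigma_0,\delta_1,\dots,\delta_n)}n,\qquad T=\operatorname*{argmin}_{T'\in\mathcal U}\ \langle X,T'\rangle+\frac\zeta2\|T'\|^2 . \tag{5}$$

If $\zeta=0$, we take the first optimal assignment in a fixed order. Problem (5) is convex and has no cardinality constraint. The choice of $\zeta$ enforces the capacity.

> **Proposition 4 (Small capacities and integrability).** Let $s\ge1$, $k=r+s<m$ and $\varepsilon>0$.
>
> (i) Formula (5) defines a router of capacity $k$ with $\mathbb E\sup_C\operatorname{Err}(C,T_\omega(C))\le\varepsilon$. There is an absolute constant $c$ such that, for $1\le p<s+1$ and almost every $C$,
> $$\mathbb E\|DT_\omega(C)\|^p\le\frac{s+1}{s+1-p}\Big(\frac{c\,n^{3/2+1/(s+1)}\,k\log n}{\sqrt s\,\varepsilon}\Big)^p .$$
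>
> (ii) Let $\varepsilon<1/(20m(s+2))$ and $p\ge1$. There is a deterministic map $\mathcal C\to\mathcal U_k$ in $W^{1,p}$ with error at most $\varepsilon$ on every input if and only if $p<s+1$.

The proof is in Appendix A.5. For $s\ge2$, part (i) gives

$$\mathcal E^\star(k,\varepsilon)\lesssim\frac{n^{8/3}\log^2n}{\varepsilon^2}\cdot\frac{k^2}{rs}.$$

Since $k\le nr$, the rate of Theorem 1 holds for each fixed $n$ and all $r\ge1$, $2\le s<m-r$ and $\varepsilon\le1/288$, with constants depending on $n$. By part (ii), at small worst-case error, one spare slot per expert is necessary and sufficient for an integrable Jacobian. Two are necessary and sufficient for a square-integrable one.

## 7 Conclusion

We determined the optimal mean squared Jacobian of exactly balanced sparse OT layers, up to absolute constants. The result covers uniform marginals, bounded costs, $\varepsilon\le1/288$, slack at least $8$ and capacity at least $K(\log m/\varepsilon)^2$. For smaller capacities and slack at least $2$, our bounds differ by a factor polynomial in $n$, and we do not know whether that factor is needed. We have not optimized the constants or tested the routers in a trained model.

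# Appendix

## A Proofs

Two Sobolev functions have the same derivative almost everywhere on the set where they agree. In particular, an entry of a plan has zero derivative almost everywhere on the set where it equals $0$ or $1$. Where we differentiate the maps of §5 and §6, they are continuous and locally made of finitely many smooth branches, so we may differentiate a branch in force. By Fubini's theorem, the resulting identities hold almost surely for almost every $C$.

### A.1 Lower bound (Proposition 1)

Let $T$ be an $\varepsilon$-accurate router. We draw $C$ independently of the seed, with independent entries that have densities. Then $\mathbb E\|DT\|^2\le m\,\mathcal E(T)$.

Suppose that the entry $C_e$ has a positive density $\rho$ on $[0,A]$, with mean $\bar c$. Its Stein kernel is

$$\tau(x)=\frac1{\rho(x)}\int_0^x(\bar c-z)\rho(z)\,dz\ \ge0 .$$

The product $\tau\rho$ vanishes at both endpoints, and $T_e$ is absolutely continuous on almost every coordinate line. Integration by parts gives

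$$\mathbb E[(\bar c-C_e)T_e]=-\mathbb E[\tau(C_e)\,\partial_eT_e]\le\|\tau\|_\infty\,\mathbb E|\partial_eT_e| . \tag{6}$$

In both arguments below, we divide the cost matrix into $r$ blocks of size $n\times n$.

**The term $\varepsilon^{-2}$.** Along the diagonal of each block, place $\lfloor n/2\rfloor$ disjoint $2\times2$ squares, and one remaining entry if $n$ is odd. Let $F$ be the set of all these entries. Then $|F|\le2m$, and there are at least $m/3$ squares. Take the costs uniform on $[0,A]$ in $F$, with $A=48\varepsilon$, and uniform on $[1/2,1]$ elsewhere.

In one square, the difference between the costs of the two matchings has expected absolute value at least $\mathbb E|C_e-A/2|=A/4$, by Jensen's inequality. Choosing the better matching saves at least $A/8$ on average. Thus

$$\mathbb E\operatorname{OPT}\le Am/2-Am/24=Am/2-2\varepsilon m .$$

Costs outside $F$ exceed $A/2$, so accuracy implies $\sum_{e\in F}\mathbb E[(A/2-C_e)T_e]\ge\varepsilon m$. For the uniform law, $\|\tau\|_\infty=A^2/8$. By (6) and the Cauchy–Schwarz inequality,

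$$\frac m{288\,\varepsilon}\le\mathbb E\sum_{e\in F}|\partial_eT_e|\le\sqrt{2m\,\mathbb E\|DT\|^2}.$$

Hence $\mathcal E(T)\gtrsim\varepsilon^{-2}$.

**The term involving the slack.** Now let $A=288\varepsilon\le1$, and give every entry the density proportional to $n^{x/A}$ on $[0,A]$. Then $\bar c\ge A/2$ and

$$\tau(x)\le A\int_0^xn^{(z-x)/A}\,dz\le\frac{A^2}{\log n}.$$

Call an entry *cheap* if it lies below the quantile of level $\pi=1/(6n)$. Since

$$\mathbb P(C_e\le A/4)=\frac{n^{1/4}-1}{n-1}\ge\pi,$$

the conditional means of cheap and other entries satisfy $c_-\le A/4$ and $c_+\ge A/2$.

In each block, select the cheap entries that share no row or column with another cheap entry of that block. Their expected number is at least $n^2\pi(1-2n\pi)=n/9$. Complete them to a permutation using only the positions of the cheap entries. The resulting assignment has expected cost per token at most $c_+-(c_+-c_-)/9$. Since $\bar c=c_+-\pi(c_+-c_-)$ and $\pi\le1/12$,

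$$\frac{\mathbb E\operatorname{OPT}}m\le\bar c-\frac{c_+-c_-}{36}\le\bar c-2\varepsilon .$$

Accuracy gives $\sum_e\mathbb E[(\bar c-C_e)T_e]\ge\varepsilon m$. By (6),

$$\mathbb E\sum_e|\partial_eT_e|\ge\frac{m\log n}{288^2\,\varepsilon}. \tag{7}$$

Almost everywhere, the range of $DT$ consists of matrices that have zero row sums and vanish outside the support of $T$. This space has dimension at most $nk-m=ns$. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm, so

$$\sum_e|\partial_eT_e|\le\sqrt{ns}\,\|DT\| .$$

For $s=0$, this contradicts (7). For $s\ge1$, it gives $\mathcal E(T)\gtrsim m\log^2n/(ns\varepsilon^2)=r\log^2n/(s\varepsilon^2)$. ∎

### A.2 Deterministic routers (Proposition 2)

Let $d=2nk+m+n$. If $d\ge mn$, the claimed bound is nonpositive, so assume $d<mn$.

Let $\mathcal K$ be the $d$-skeleton of $[-1,1]^{m\times n}$. It is centrally symmetric and $(d-1)$-connected, so there is a continuous odd map from the sphere $\mathbb S^d$ to $\mathcal K$ (Matoušek, 2003, §5.3). By the Borsuk–Ulam theorem, every continuous odd map $\mathcal K\to\mathbb R^d$ has a zero.

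Choose a linear map $\Psi:\mathbb R^{mn}\to\mathbb R^{2nk}$ in which any $2nk$ columns are independent, for instance a Vandermonde matrix. Write $C_\pm=(\mathbf 1\mathbf 1^\top\pm X)/2$, and consider the odd map

$$X\mapsto\big(X\mathbf 1,\ X^\top\mathbf 1,\ \Psi(T(C_+)-T(C_-))\big).$$

Let $X$ be a zero. The difference $T(C_+)-T(C_-)$ has at most $2nk$ nonzeros, so it vanishes. Call the common plan $T_0$.

Since $X$ has zero marginals, both matrices $(\mathbf 1\mathbf 1^\top\mp X)/n$ lie in $\mathcal U$. Using them as competitors for $C_\pm$ gives

$$\operatorname{Err}(C_+,T_0)+\operatorname{Err}(C_-,T_0)\ge\frac{\|X\|^2}{mn}\ge1-\frac d{mn}\ge1-\frac{2k}m-\frac2n .$$

Here we used that at least $mn-d$ entries of $X$ equal $\pm1$. One of the two errors is at least half of this bound. ∎

### A.3 Useful lemmas

We use the notation of §5. Sums over $u$ run over ordinary pieces, and $u\in i$ means that $u$ is an ordinary piece of token $i$. We write $\partial_e$ for the derivative in the entry $e$ of the original cost matrix, and set $\|\theta\|_P^2=\sum_{u,j}P_{uj}\theta_{uj}^2$.

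> **Lemma 1 (The dense plan).** We have $\langle C,P\rangle\le a\operatorname{OPT}(C)+\varepsilon\bar m/2$. Moreover,
> $$\sum_e\sum_i\Big\|\sum_{u\in i}\partial_eP_u\Big\|^2\le\frac{a^2m}{\gamma^2},\qquad\sum_e\|\partial_ey\|_P^2\le\frac{\bar m}{\sigma^2},\qquad|\partial_ey_{uj}|\le\frac{2a}\sigma .$$

*Proof.* Copy an optimal assignment to the pieces and delete the reserved ones. The load of expert $j$ now exceeds $b_j$ by at most $g\deg(j)$. Moving at most $\varepsilon\bar m/4$ pieces therefore gives a feasible point of (2), with cost at most $a\operatorname{OPT}+\varepsilon\bar m/4$. The regularizer varies by at most $\bar m(\sigma\log n+4\gamma/3)\le\varepsilon\bar m/4$ over the feasible set. This proves the first claim.

Let $H$ be the inverse Hessian of the regularizer. It is diagonal, with entries

$$h_{uj}=\Big(\frac\sigma{P_{uj}}+\frac\gamma{\sqrt{P_{uj}}}\Big)^{-1}\le\min\Big(\frac{P_{uj}}\sigma,\frac{\sqrt{P_{uj}}}\gamma\Big).$$

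Let $Q$ be the orthogonal projection onto the matrices $z$ such that $H^{1/2}z$ has zero row and column sums. For $e=(i,j)$, let $v_e$ be the indicator of $\{(u,j):u\in i\}$. Differentiating the optimality conditions of (2) gives

$$\partial_eP=-Jv_e,\qquad J=H^{1/2}QH^{1/2},\qquad0\preceq J\preceq H .$$

Let $V$ be the matrix with columns $v_e$. The first sum in the lemma equals $\|V^\top JV\|^2$. The Frobenius norm is monotone on positive semidefinite matrices, and $V^\top HV$ is diagonal. Therefore

$$\|V^\top JV\|^2\le\sum_{i,j}\Big(\sum_{u\in i}h_{uj}\Big)^2\le a\sum_{u,j}h_{uj}^2\le\frac{a\bar m}{\gamma^2}.$$

Next, $\partial_ey_{uj}=\partial_eP_{uj}/P_{uj}$ and $1/P_{uj}\le1/(\sigma h_{uj})$. Hence

$$\sum_e\|\partial_ey\|_P^2\le\frac1\sigma\sum_e\|QH^{1/2}v_e\|^2\le\frac{\operatorname{tr}H}\sigma\le\frac{\bar m}{\sigma^2}.$$

For the last bound, view $h$ as conductances on the complete bipartite graph between ordinary pieces and experts. Let $L_h$ be its Laplacian, and $\chi_\alpha$ the signed incidence vector of an edge $\alpha$. The formula for an orthogonal projection gives

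$$J_{\alpha\beta}/h_\alpha=\mathbb 1_{\alpha=\beta}-h_\beta\,\chi_\beta^\top L_h^+\chi_\alpha .$$

The subtracted term is the current through $\beta$ in a unit electrical flow between the endpoints of $\alpha$. Such a flow is acyclic, so this current has absolute value at most $1$. Thus $|J_{\alpha\beta}|/P_\alpha\le2/\sigma$, and each $v_e$ has at most $a$ nonzeros. ∎

Let $S_u^0=S_u(w)$ be the row obtained with the fixed window $w$. These rows are independent. Let $\nu_u$ be the number of tickets of $u$ with gap at most $w$, and put

$$Y_j=\mathbb 1_{j\text{ crowded}}\;N_j/w_j^2 .$$

> **Lemma 2 (Tickets).** Fix $C$. Then $\mathbb ES^0=P$. For $0<x\le1$ and all $u,j$,
> $$\mathbb P(\mu_{uj}<x)\le3xP_{uj},\qquad\mathbb E[\nu_u^3\mathbb 1_{u\sim j}]\lesssim wP_{uj},\qquad\mathbb E[Y_j\mid\text{tickets of }u]\le\frac{6q\,10^{-q}}{w^2}.$$

*Proof.* For fixed $u$, the points $\Gamma_{uj\ell}/P_{uj}$ together form a unit-rate Poisson process. Their labels are independent, have law $P_u$, and are independent of the positions. With a fixed window, the weights depend only on the positions. Thus $\mathbb ES_u^0=P_u$.

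Let $\nu(x)$ count the tickets with gap at most $x$. Given the first position $t$, the variable $\nu(x)-1$ is Poisson with mean $t(e^x-1)$. Since $t$ is a unit exponential, $\mathbb P(\nu(x)>\ell)=(1-e^{-x})^\ell$. A union bound over the labels of these tickets gives, for $p\in\{0,3\}$,

$$\mathbb E[\nu(x)^p\,\mathbb 1_{\mu_{uj}<x}]\le P_{uj}\,\mathbb E[\nu(x)^{p+1}\mathbb 1_{\nu(x)\ge2}].$$

For $p=0$, the last expectation is $e^x-e^{-x}\le3x$. For $p=3$, it is $O(x)$. This proves the first two bounds.

For $x\le w$, the event $w_j<x$ requires $q$ pieces $u'\ne u$ with $\mu_{u'j}<x$. We sum over the possible sets of $q$ pieces. These pieces and $u$ contribute at most $q+1$ to $N_j$. The remaining pieces are independent of them and contribute at most $3\bar rw$ in expectation. Using $\sum_{u'}P_{u'j}\le\bar r$ and $q!\ge(q/e)^q$, we obtain

$$\mathbb E[N_j\mathbb 1_{w_j<x}\mid\text{tickets of }u]\le(q+1+3\bar rw)\frac{(3\bar rx)^q}{q!}\le2q\Big(\frac x{10w}\Big)^q .$$

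An expert is crowded exactly when $w_j<w$, and

$$\frac{\mathbb 1_{w_j<w}}{w_j^2}=\frac{\mathbb 1_{w_j<w}}{w^2}+\int_0^w\frac2{x^3}\,\mathbb 1_{w_j<x}\,dx .$$

The conditional expectation of $Y_j$ is therefore at most $2q\,10^{-q}w^{-2}(1+2/(q-2))$. Since $q\ge3$, the claim follows. ∎

The next lemma shows that the sparse rows behave, in second moment, as if they were independent.

> **Lemma 3 (Derivatives of the sparse rows).** For almost every $C$, every entry $e$, and every fixed partition $\mathcal F$ of the ordinary pieces,
> $$\mathbb E\sum_{F\in\mathcal F}\Big\|\sum_{u\in F}\partial_eS_u\Big\|^2\lesssim\sum_{F\in\mathcal F}\Big\|\sum_{u\in F}\partial_eP_u\Big\|^2+\frac{\|\partial_ey\|_P^2}w .$$

*Proof.* We denote $\partial_e$ by a dot, and set $A_u=\sum_{j:\,u\sim j}\dot y_{uj}^2$. Lemma 2 gives

$$\mathbb E\sum_u\nu_u^3A_u\lesssim w\|\dot y\|_P^2 . \tag{8}$$

*One row.* Let $\boldsymbol p$ be the vector of positive ticket weights of $u$, let $\boldsymbol x$ be their scores, and let $\Pi$ be the projection that subtracts the mean. Then $\Pi\boldsymbol x=W_u\Pi\boldsymbol p$, so

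$$\dot{\boldsymbol p}=\Pi(\dot{\boldsymbol x}-\dot W_u\boldsymbol p)/W_u .$$

This vanishes if only one weight is positive. Otherwise $u$ is near all the labels involved, and $\|\dot{\boldsymbol x}\|^2\le\nu_uA_u$. Since $\|\dot S_u\|\le\|\dot{\boldsymbol p}\|_1$ and $\|\Pi\boldsymbol p\|_1\le2$,

$$\|\dot S_u\|\le\frac{\nu_u\sqrt{A_u}+2|\dot W_u|}{W_u},\qquad\text{and likewise}\qquad\|\dot S_u^0\|\le\frac{\nu_u\sqrt{A_u}}w . \tag{9}$$

*Fixed windows.* For every $C$, the number $\nu_u$ is at most the number of pairs $(j,\ell)$ with $\Gamma_{uj\ell}\le e^w\Gamma_{uj1}$, which is integrable. We may therefore differentiate $\mathbb ES_u^0=P_u$ under the expectation. Independence, (8) and (9) give

$$\mathbb E\sum_F\Big\|\sum_{u\in F}\dot S_u^0\Big\|^2\le\sum_F\Big\|\sum_{u\in F}\dot P_u\Big\|^2+\sum_u\mathbb E\|\dot S_u^0\|^2\lesssim\sum_F\Big\|\sum_{u\in F}\dot P_u\Big\|^2+\frac{\|\dot y\|_P^2}w . \tag{10}$$

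*Crowded experts.* Let $\mathcal A$ be the set of pieces near a crowded expert. Outside $\mathcal A$, we have $W_u=w$ and $\dot S_u=\dot S_u^0$. Put

$$Z=\sum_jY_j\sum_{u\sim j}\nu_u^2A_u .$$

A piece $u$ is near at most $\nu_u$ experts. Conditioning on its tickets, and using Lemma 2 and (8), gives

$$\mathbb EZ\lesssim q\,10^{-q}\,\|\dot y\|_P^2/w . \tag{11}$$

For $u\in\mathcal A$, the minimum in (3) is attained at a crowded expert $j$ with $u\sim j$. Then $W_u\ge w_j$, and $W_u=\mu_{u'j}$ for some $u'\sim j$. This number is the difference of two scores of $u'$, and $u'$ is near both of their labels. Hence $\dot W_u^2\le2A_{u'}$. By (9),

$$\sum_{u\in\mathcal A}\|\dot S_u\|^2\le\sum_{j\text{ crowded}}\frac1{w_j^2}\sum_{u\sim j}\Big(2\nu_u^2A_u+16\sum_{u'\sim j}A_{u'}\Big)\le18Z .$$

Each column of $\dot S$ has at most $q$ nonzeros, so the Cauchy–Schwarz inequality gives

$$\sum_F\Big\|\sum_{u\in F\cap\mathcal A}\dot S_u\Big\|^2\le18qZ .$$

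Column $j$ of $\dot S^0$ is supported on the $N_j$ pieces near $j$. For $u\in\mathcal A$, the largest $N_j$ with $u\sim j$ occurs at a crowded expert. Therefore

$$\sum_F\Big\|\sum_{u\in F\cap\mathcal A}\dot S_u^0\Big\|^2\le\sum_{u\in\mathcal A}\Big(\max_{j:\,u\sim j}N_j\Big)\|\dot S_u^0\|^2\le Z .$$

We conclude by writing $\dot S_u=\dot S_u^0+\mathbb 1_{u\in\mathcal A}(\dot S_u-\dot S_u^0)$ and using (10), (11) and $q^210^{-q}\le1$. ∎

### A.4 Upper bound (Proposition 3)

**Feasibility.** In (4), we have $V_n=\lambda\bar m$. Row $u$ therefore sums to $(1-z_u)+z_u=1$. Column $j$ loses and regains the mass $V_j-V_{j-1}$, so its sum remains $\bar r$.

At most one $z_u$ is fractional, and in each column at most two of the lengths in (4) are fractional. Each column of $\Phi_\lambda(\widetilde S)$ thus has at most $q+6$ fractional entries. A column with a fractional entry has at most $\bar r-1$ entries equal to one. Every column consequently has at most $\bar r+q+5=k$ nonzeros. Averaging pieces cannot increase this number.

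**Lipschitz continuity.** For an irregular seed, the router is constant. For a regular seed, $\nu_u\le mn$ for all $u$ and $C$.

By Lemma 1, the map $C\mapsto y$ is $m^{O(1)}$-Lipschitz, since $a\le m$ and $1/\sigma\le m$. The functions $\mu_{uj}$, $w_j$ and $W_u$ are $2$-Lipschitz in $y$ for the maximum norm. On the open set $\{\lambda<1\}$ we have $W_u>\eta$, so (9) bounds the derivatives of $S$, $f$, $\widetilde S$ and $\lambda$ by $m^{O(1)}/\eta$.

The map (4) is $m^{O(1)}$-Lipschitz jointly in $(\lambda,\widetilde S)$, and it tends uniformly to $M_0$ as $\lambda\to1$. The router is therefore Lipschitz on all of $\mathcal C$, with

$$\|DT\|\le m^{c_1}/\eta . \tag{12}$$

The absolute constant $c_1\ge1$ does not depend on $\eta$ or $K$. We now set $\eta=m^{-c_1-5}$. Below we choose a constant $K_1$ in terms of $c_1$, and then take $K$ large. Note that $m\ge k\ge K$.

**The fallback is rarely used.** We first record that, for $\xi\perp\mathbf 1$,

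$$\|BL^+\xi\|\le c_0^{-1/2}\|\xi\|,\qquad\|BL^+\xi\|_\infty\lesssim(\log m)\|\xi\|_\infty . \tag{13}$$

The first bound follows from the spectral gap. For the second, write $L^+\xi=\frac16\sum_{t\ge0}(I-L/6)^t\xi$. The matrix $I-L/6$ is stochastic and positive semidefinite. The $t$-th term thus has maximum norm at most $\min(1,\sqrt n(1-c_0/6)^t)\|\xi\|_\infty$, and summing over $t$ gives the claim.

Fix $C$, and let $f^0$ be the flow computed from $S^0$ in place of $S$. Let $\mathcal G$ be the intersection of the following four events.

1. *The seed is regular.* By the geometric law in the proof of Lemma 2, this fails with probability at most $\bar mn\,w^m\le\eta^4$.

2. *We have $w_{\min}\ge2\eta$.* Since $2\eta<w$ and $q\ge3$, a failure requires four pieces with $\mu_{uj}<2\eta$ for a common $j$. By Lemma 2, its probability is at most $n(6\bar r\eta)^4\lesssim m^5\eta^4$.

3. *We have $N_j\le\max(q,K_1\log m)$ for all $j$.* For an integer $\ell\ge q$, Lemma 2 gives $\mathbb P(N_j\ge\ell)\le(3\bar rw)^\ell/\ell!\le10^{-\ell}$. For $K_1$ large, the failure probability is at most $\eta^4$.

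4. *We have $\|f^0\|_\infty\le g/4$.* Each coordinate of $f^0$ equals $\sum_u\langle v,S_u^0-P_u\rangle$ for a fixed vector $v$ with $\|v\|\le c_0^{-1/2}$. The terms are independent, centered and bounded by a constant. By Jensen's inequality, their variances sum to at most $\sum_jb_jv_j^2\le\bar r/c_0$. Since $g\ge\varepsilon k/96$, Bernstein's inequality bounds the failure probability by $3n\exp(-c\,\varepsilon^2k)$ for an absolute $c>0$. This is at most $\eta^4$ for $K$ large.

Altogether, $\mathbb P(\mathcal G^c)\lesssim m^5\eta^4$. On $\mathcal G$, we also have

$$\sum_u|S_{uj}-S_{uj}^0|\le K_1\log m\qquad\text{for every }j. \tag{14}$$

Indeed, if $q\ge K_1\log m$, no expert is crowded and $S=S^0$. Otherwise $N_j\le K_1\log m$, and $S_{uj}=S_{uj}^0$ unless $u\sim j$.

By (13) and (14), $\|f-f^0\|_\infty\lesssim K_1\log^2m$. This is at most $g/4$ for $K$ large, because $g\ge K\log^2m/96$. Thus $\|f\|_\infty\le g/2$ and $\lambda=0$ on $\mathcal G$.

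**Accuracy.** By (14), the cost of the plan on pieces is at most

$$\langle C,S^0\rangle+nK_1\log m+\frac{\varepsilon\bar m}4+\bar m\,\mathbb 1_{\mathcal G^c},$$

where the third term accounts for the reserve. We take expectations, use Lemmas 1 and 2, and divide by $\bar m$. This gives

$$\mathbb E\operatorname{Err}(C,T)\le\frac{3\varepsilon}4+\frac{K_1\log m}{\bar r}+\mathbb P(\mathcal G^c)\le\varepsilon .$$

**Energy.** By (12), the event $\mathcal G^c$ contributes $O(m^{2c_1+5}\eta^2)=O(m^{-5})$ to $\mathbb E\|DT\|^2$.

On $\mathcal G$, the output is obtained by averaging the rows of $\widetilde S$. Each edge of the expander changes two reserved entries, at the rate of its flow, and each column meets at most three edges. With (13), this gives

$$\|\partial_eT\|^2\lesssim\frac1{a^2}\Big(\sum_i\Big\|\sum_{u\in i}\partial_eS_u\Big\|^2+\Big\|\sum_u\partial_eS_u\Big\|^2\Big).$$

We apply Lemma 3 to the partition into tokens and to the partition with a single class. In the second case $\sum_u\partial_eP_u=0$, because the column sums of $P$ are fixed. Summing over $e$ and using Lemma 1,

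$$\mathbb E\|DT\|^2\lesssim1+\frac m{\gamma^2}+\frac{\bar m}{a^2\sigma^2w}=1+\frac m{\gamma^2}+\frac{100\,mr}{q\,\sigma^2}.$$

The claim follows from (1) and the values of $\sigma$ and $\gamma$. ∎

### A.5 Small capacities and integrability (Proposition 4)

We use the usual cycle decomposition. If $M$ is an assignment and $T\in\mathcal U$, then $T-M$ is a nonnegative combination of simple cycles $Z\in\{0,\pm1\}^{m\times n}$ whose signs agree with those of $T-M$. If $T$ is an assignment, the coefficients can all be taken equal to one. Each cycle has at most one $+1$ and one $-1$ per column. Moreover, $M+Z$ is an assignment, and $T-tZ\in\mathcal U$ for small $t>0$.

**Capacity.** Suppose that $\zeta>0$ and $T_{ij}>0$. Let $M$ be an optimal assignment for $X$. If $M_{ij}=1$, then $\Delta_{ij}=0$. Otherwise some cycle $Z$ of $T-M$ has $Z_{ij}=1$. Optimality in (5) gives $\langle X+\zeta T,Z\rangle\le0$, so

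$$\Delta_{ij}\le\langle X,Z\rangle\le-\zeta\langle T,Z\rangle<n\zeta .$$

In both cases $\Delta_{ij}<\delta_j$. At most $k$ entries of column $j$ have this property.

**Accuracy.** Comparing $T$ with an optimal assignment for $C$ gives

$$\operatorname{Err}(C,T)\le\frac{\sigma_0}{2n}+\frac{\sigma_0}m\sum_i\Big(\max_j\log E_{ij}-\min_j\log E_{ij}\Big).$$

The right-hand side does not depend on $C$. By Jensen's inequality, each maximum has mean at most $\log n$. Each minimum has mean $-\log n-0.577\ldots\ge-2\log n$. The expectation of the bound is therefore at most $4\sigma_0\log n=\varepsilon$.

**The Jacobian.** By the cycle decomposition, each $\Delta_{ij}$ is zero or equals $\langle X,Z\rangle$ for a simple cycle $Z$. Hence $\|\nabla\zeta\|\le\sqrt{2n}/n\le1$ almost everywhere.

Where $\zeta>0$, the plan $T$ is the Euclidean projection of $-X/\zeta$ onto $\mathcal U$, so it is locally Lipschitz. Let $\Pi$ be the orthogonal projection onto the direction space of the smallest face containing $T$. Then $\Pi X=-\zeta\Pi T$, and

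$$dT=-\Pi(dX+T\,d\zeta)/\zeta .$$

The rank of $\Pi$ is at most $ns$. At most $ns$ rows of $T$ have more than one nonzero, and $\Pi$ annihilates the other rows. Thus $\|\Pi T\|\le\sqrt{ns}$, and

$$\|DT\|\le2\sqrt{ns}/\zeta . \tag{15}$$

**The lower tail of $\zeta$.** The following is a direct instance of the gamma law for Poisson stopping sets (Zuyev, 1999). Fix $C$ and $j$, condition on the noise in the other columns, and write $E_i=E_{ij}$.

For a set $I$ of $r$ tokens, let $F(I)$ be the least $X$-cost of an assignment that gives exactly $I$ to expert $j$. For $i\notin I$, define $t_i>0$ by

$$\sigma_0\log(E_i/t_i)=\min_{i'\in I}\big[F(I\setminus\{i'\}\cup\{i\})-F(I)\big].$$

The number $t_i$ depends only on $I$ and $E_I=(E_{i'})_{i'\in I}$. A cycle changes at most one token of expert $j$. The cycle decomposition therefore shows that $I$ minimizes $F$ exactly when $E_i\ge t_i$ for all $i\notin I$. It also shows that, in this case, $\Delta_{ij}=\sigma_0\log(E_i/t_i)$.

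Put $\Lambda=\sum_{i\in I}E_i+\sum_{i\notin I}t_i$. If the $E_i$ have any common rate $\alpha>0$, the minimizer is almost surely unique, so

$$\sum_I\int\alpha^re^{-\alpha\Lambda}\,dE_I=1 .$$

At rate one, the pair $(I,E_I)$ for the minimizer has density $e^{-\Lambda}$. The identity then reads $\mathbb Ee^{-(\alpha-1)\Lambda}=\alpha^{-r}$. Hence $\Lambda$ has the gamma distribution with shape $r$.

Given this pair, the variables $E_i-t_i$ for $i\notin I$ are independent unit exponentials. The event $\delta_j\le\sigma_0x$ requires $s+1$ of them to satisfy $E_i-t_i\le t_i(e^x-1)$. For $x\le1$, we deduce

$$\mathbb P(\delta_j\le\sigma_0x)\le\frac{(e^x-1)^{s+1}\,\mathbb E\Lambda^{s+1}}{(s+1)!}=\binom k{s+1}(e^x-1)^{s+1}\le\Big(\frac{2ekx}{s+1}\Big)^{s+1}.$$

Set $\beta=2ek\,n^{1/(s+1)}/(s+1)\ge1$. A union bound gives $\mathbb P(n\zeta\le\sigma_0x)\le(\beta x)^{s+1}$ for $x<1$, and this is trivial for $x\ge1$. Integrating, for $p<s+1$,

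$$\mathbb E\Big(\frac{\sigma_0}{n\zeta}\Big)^p\le\frac{s+1}{s+1-p}\,\beta^p .$$

Together with (15), this gives the moment bound in (i).

**Sobolev regularity.** If $\zeta=0$, the optimal assignments together use at least $r+2$ tokens in some column. Adjacent vertices of $\mathcal U$ differ by one cycle, so the optimal face has dimension at least two. The set $\{\zeta=0\}$ therefore lies in finitely many affine subspaces of codimension at least two.

Almost every coordinate line avoids this set, and $T$ is absolutely continuous on such lines. The moment bound shows that its derivative lies in $L^p$ almost surely. Thus $T_\omega\in W^{1,p}$ almost surely for $p<s+1$, which completes (i). Fixing a seed with this property and with worst-case error at most $\varepsilon$ proves the existence claim in (ii).

**Impossibility for $p\ge s+1$.** Suppose that $T:\mathcal C\to\mathcal U_k$ lies in $W^{1,s+1}$ and has error at most $\varepsilon<1/(20m(s+2))$.

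Since $k<m$, we can choose disjoint sets of tokens $I_0$ and $I_1$, of sizes $r-1$ and $s+2$. For a probability vector $x$ on $I_1$, define $C(x)$ as follows. Its first column equals $0.1$ on $I_0$, equals $0.4+0.2x_i$ for $i\in I_1$, and equals $0.9$ elsewhere. Its other columns equal $0.5$. The same formula defines $C(x)$ on a neighborhood of the simplex in its affine hull, which has dimension $s+1$.

By Fubini's theorem, there are arbitrarily small matrices $G$ such that $\widehat T(x)=T(C(x)+G)$ lies in $W^{1,s+1}$ on this neighborhood. Let $\widehat T_\rho(x)$ be the average of $\widehat T$ over the ball of radius $\rho$ around $x$. This is a continuous map into $\mathcal U$. For $G$ and $\rho$ small enough,

$$m\operatorname{Err}(C(x),\widehat T_\rho(x))\le\frac1{20(s+2)}\qquad\text{for all }x\text{ in the simplex}. \tag{16}$$

As in Schoen and Uhlenbeck (1983), the Poincaré inequality in dimension $s+1$ gives

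$$\operatorname{dist}\big(\widehat T_\rho(x),\mathcal U_k\big)^{s+1}\le c'\int_{\|x'-x\|<\rho}\|D\widehat T(x')\|^{s+1}\,dx', \tag{17}$$

with $c'$ independent of $x$ and $\rho$. The right-hand side tends to zero uniformly in $x$ as $\rho\to0$.

Let $\boldsymbol t(x)$ be the first column of $\widehat T_\rho(x)$, and put $c_*=0.4+0.2\min_ix_i$. The left-hand side of (16) equals

$$(c_*-0.1)\sum_{i\in I_0}(1-t_i)+0.2\sum_{i\in I_1}t_i\big(x_i-\min_lx_l\big)+(0.9-c_*)\sum_{i\notin I_0\cup I_1}t_i .$$

All three terms are nonnegative, the outer coefficients are at least $0.3$, and the total is at most $1/60$. It follows that $t_i\ge17/18$ on $I_0$ and $\sum_{i\in I_1}t_i\ge17/18$.

By Brouwer's theorem, the map that sends $x$ to the normalized restriction of $\boldsymbol t(x)$ to $I_1$ has a fixed point. At that point, the middle term and (16) give $\|x\|^2-\min_ix_i\le0.3/(s+2)$. Since $\|x\|^2\ge1/(s+2)$, every $x_i$ is at least $0.7/(s+2)$.

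All $k+1$ entries of $\boldsymbol t(x)$ on $I_0\cup I_1$ are therefore at least $1/(2(s+2))$. The distance from $\widehat T_\rho(x)$ to $\mathcal U_k$ is at least this number, which contradicts (17) for small $\rho$. ∎
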